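# Small-time global controllability by one localised heat source for a Caginalp-type tumor growth model with quartic potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonisothermal tumor growth model of Cavalleri, Colli and Rocca. It couples a heat equation, a viscous or nonviscous Cahn–Hilliard equation and a nutrient equation on a smooth bounded domain in dimension two or three. The only control is a heat source, unconstrained in sign and size, which acts in an arbitrary nonempty open set. We take the quartic potential and smooth coefficients. We assume that heat is cytotoxic, that the mass source vanishes in healthy tissue, and that the nutrient uptake rate is nonconstant and has a limit at high temperature.

We prove that, in any prescribed time, every initial state can be steered arbitrarily close to any prescribed temperature, tumor and nutrient profiles. It can also be steered exactly, by a bounded continuous control, onto any uncontrolled trajectory along which one explicit coupling coefficient does not vanish identically in the control region. No smallness of the data is required. Both properties fail if the uptake rate is constant.

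**Key words:** tumor growth, Cahn–Hilliard system, thermal therapy, global controllability, controllability to trajectories, Carleman estimates.

**AMS (MOS) Subject Classification:** 93B05, 93C20, 35Q93, 35Q92, 92C50.

## 1 Introduction

This paper is concerned with the states that thermal therapy can produce in the tumor growth model of [CCR25]. Let $\Omega\subset\mathbb R^d$, $d=2,3$, be bounded, connected and of class $C^\infty$, and let $T>0$. The unknowns are:

- the relative temperature $\theta$;
- the phase variable $\varphi$, equal to $1$ in the tumor and to $-1$ in healthy tissue, and its chemical potential $\mu$;
- the nutrient concentration $\sigma$.

In $Q:=\Omega\times(0,T)$ they satisfy
$$
\begin{aligned}
&\partial_t(\theta+\ell\varphi)-\Delta\theta=u,\\
&\partial_t\varphi-\Delta\mu=(\lambda_P\sigma-\lambda_A-\lambda_E\theta)h(\varphi),\\
&\mu=\tau\partial_t\varphi-\Delta\varphi+\varphi^3-\varphi-\chi\sigma-\Lambda\theta,\\
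&\partial_t\sigma-\Delta(\sigma-\chi\varphi)=-\lambda_C\sigma h(\varphi)+\lambda_B(\sigma_B-\sigma)-\lambda_D\sigma k(\theta),
\end{aligned}\tag{1.1}
$$
together with
$$
\partial_\nu\theta=\partial_\nu\varphi=\partial_\nu\mu=\partial_\nu\sigma=0\ \text{ on }\partial\Omega\times(0,T),\qquad(\theta,\varphi,\sigma)(0)=(\theta_0,\varphi_0,\sigma_0).\tag{1.2}
$$
The constants $\lambda_P,\lambda_A,\lambda_E$ measure proliferation, apoptosis and thermal cytotoxicity. The constants $\ell,\Lambda$ account for latent heat, $\chi$ for chemotaxis and active transport, and $\tau\ge0$ for viscosity. The function $h$ confines the mass source to the tumor, and $k$ describes how temperature affects nutrient uptake. The therapy is the heat source $u$.

**The control problem.** In [CCR26], Cavalleri, Colli and Rocca seek a heat source that brings the system near a desired state, such as a tumor configuration suited to surgery. They minimise a tracking functional whose terminal and regularising parts are
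$$
\frac{b_2}2\int_\Omega|\theta(T)-\theta_\Omega|^2+\frac{b_4}2\int_\Omega|\varphi(T)-\varphi_\Omega|^2+\frac{b_5}2\int_Q|u|^2,\tag{1.3}
$$
and they obtain minimisers and first-order conditions. This leaves open which targets can actually be approached or attained.

We study that question for a source supported in an arbitrary nonempty open set $\omega\subseteq\Omega$, with no constraint on its sign or size. Under the hypotheses of Section 3, the following holds for every $T>0$, every $\tau\ge0$ and every initial state.

- All three fields can be brought, at time $T$, arbitrarily close to arbitrary profiles on the whole of $\Omega$ (Theorem 4.2).
- The state can be made equal, at time $T$, to that of any uncontrolled solution $(\hat\theta,\hat\varphi,\hat\sigma)$ such that $(1-\tau)\lambda_D\hat\sigma k'(\hat\theta)\not\equiv\chi\Lambda$ in $\omega\times(0,T)$ (Theorem 4.3).

The linearised system need not be controllable. At a healthy state, for instance, it conserves the mass of $\varphi$. The proofs therefore rely on the nonlinear terms.

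First, the products $\theta h(\varphi)$, $\sigma h(\varphi)$ and $\sigma k(\theta)$ allow a fast heat source to imitate sources in $\omega$ for all three equations. Next, the cubic term makes $\varphi$ almost constant when its mean is large. Combined with the Borsuk–Ulam theorem, this lets us erase $\varphi$ while prescribing $\theta$ and $\sigma$. We then store the target pattern in short waves of temperature and nutrient, which imprint it on $\varphi$ as they decay.

For the exact result, we show that the linearised system is null controllable up to finitely many directions. These directions are recovered from the first step.

**Related literature.** Well-posedness of (1.1)–(1.2) is proved in [CCR25]. For the nonisothermal Cahn–Hilliard system without nutrient, stabilisation with controls in both equations is studied in [BCGM17, AFR24]. The second-order phase-field system with one control is treated in [ABDK03].

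In one space dimension, local exact controllability is known for the Cahn–Hilliard equation [Guz20] and for some systems of orders four and two with one control [CC16, BDMM26]. A multidimensional fourth-order Carleman estimate, with boundary conditions different from (1.2), is given in [GK19].

The closest global result is [HMT25], which proves small-time global controllability of the scalar Cahn–Hilliard equation on a torus. There the global step uses Fourier modes as controls, so it is not localised. Lü and Wang [LW26] obtain small-time global controllability to trajectories for the one-dimensional heat equation with a cubic source. For heat equations with sufficiently superlinear absorption, small-time global null controllability fails [AT02]. We know of no published controllability result for (1.1).

Several ideas come from earlier work:

- The fast motions of Section 5 follow the Agrachev–Sarychev method [AS05, Ner21]. We combine them with an orbit argument in the spirit of [Sus73, DS80].
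- Passing through large auxiliary states is an instance of Coron's return method [Cor07].
- The two reflected weights in Lemma 7.1 are due to Fursikov and Imanuvilov [FI96].
- The elimination of unobserved components is related to [CL14], and the treatment of rough sources to [CG13]. Here the elimination is only partly algebraic and is completed by a Hardy inequality in time.

**Plan of the paper.** Sections 2 and 3 contain the notation and the hypotheses. Section 4 describes the state system and states the two theorems. Section 5 shows that one control imitates three. Approximate controllability is proved in Section 6, and exact controllability in Section 7.

## 2 Notation and preliminaries

We set
$$
H:=L^2(\Omega),\qquad V:=H^1(\Omega),\qquad W:=\{v\in H^2(\Omega):\partial_\nu v=0\},
$$
and write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $H$. The Laplacian carries Neumann conditions and is extended to $H$ by duality. Let $\bar v$ be the mean of $v$, and put
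$$
\Pi v:=v-\bar v,\qquad J:=(I-\tau\Delta)^{-1}.
$$
On functions of zero mean we use
$$
\mathcal N:=(-\Delta)^{-1},\qquad\mathcal M:=\mathcal N+\tau I,\qquad|v|_{\mathcal M}^2:=(\mathcal Mv,v).
$$
Then $\mathcal MJ\Delta=-\Pi$. For $v\in V$ of zero mean and $a,b\in\mathbb R$,
$$
|v|_{\mathcal M}\le C\|v\|,\qquad\|v\|^2\le|v|_{\mathcal M}\|\nabla v\|,\tag{2.1}
$$
$$
(a^3-b^3)(a-b)\ge\max\big\{\tfrac14(a-b)^4,\ \tfrac34b^2(a-b)^2\big\}.\tag{2.2}
$$
When a time interval $(0,\delta)$ is understood, $\|\cdot\|_p$ is the norm of $L^p(0,\delta;H)$. We also need the weak norm
$$
|v|_*:=\|e^{t\Delta}v\|_{L^{4/3}(0,1;H)}.
$$
The letter $C$ denotes constants that may change from line to line.

**Lemma 2.1.** *Let $\delta\le1$, $p\in\{4/3,2\}$ and $|c(x,t)|\le C_0$. If $\partial_tv-\Delta v+cv=\Delta F_1+F_2$ on $(0,\delta)$, then*
$$
\|v\|_p\le C\big(\|e^{t\Delta}v(0)\|_p+\|F_1\|_p+\|F_2\|_{L^1(0,\delta;V^*)}\big),
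$$
$$
|v(\delta)|_*\le C\big(|v(0)|_*+\|F_1\|_{4/3}+\|F_2\|_{L^1(0,\delta;V^*)}\big),
$$
*where $C$ depends only on $\Omega$ and $C_0$.*

*Proof.* We use Duhamel's formula. By maximal regularity in Hilbert spaces [dS64], the map $F\mapsto\int_0^t\Delta e^{(t-t')\Delta}F(t')\,dt'$ is bounded on $L^p(0,2;H)$. The term $F_2$ is estimated by $\|e^{t\Delta}f\|_{L^2(0,2;H)}\le C\|f\|_{V^*}$, and the term $cv$ by Gronwall's lemma. For the second inequality, extend $c,F_1,F_2$ by zero and repeat the argument on $(0,\delta+1)$. ∎

## 3 Hypotheses

The following assumptions are in force throughout.

**(H1)** The constants $\ell,\Lambda,\chi,\lambda_E$ are positive, and $\tau,\lambda_P,\lambda_A,\lambda_B,\lambda_C,\lambda_D$ are nonnegative.

**(H2)** The function $\sigma_B\in C^\infty(\overline\Omega)$ does not depend on time.

**(H3)** The functions $h,k\in C^\infty(\mathbb R)$ are nonnegative, and they and all their derivatives are bounded. Moreover $h=0$ on $(-\infty,-1]$, $h\not\equiv0$, and $k$ has a limit at $+\infty$.

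**(H4)** The uptake rate $\lambda_Ch(\varphi)+\lambda_B+\lambda_Dk(\theta)$ is not a constant function of $(\theta,\varphi)$. This holds, for example, if $\lambda_C>0$.

**(H5)** The set $\omega\subseteq\Omega$ is open and nonempty.

**Remark 3.1.** Hypothesis (H4) is necessary. If the uptake rate is a constant $c$, then $\bar\sigma'=\lambda_B\overline{\sigma_B}-c\bar\sigma$ for every $u$, and both theorems below fail.

In the proofs we shrink $\omega$ to a ball compactly contained in $\Omega$, and we fix $\psi_0\in C_c^\infty(\omega)$ with $\overline{\psi_0}=1$.

## 4 The controllability problem

We replace $\theta$ by the enthalpy $w:=\theta+\ell\varphi$ and take as the state
$$
y=(w,\varphi,\sigma)\in X:=V\times W\times V.
$$
The change of variables is an automorphism of $X$. Put
$$
S(y):=(\lambda_P\sigma-\lambda_A-\lambda_E\theta)h(\varphi),\qquad c(y):=\lambda_Ch(\varphi)+\lambda_B+\lambda_Dk(\theta).
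$$
The function $c$ is bounded and depends only on $(w,\varphi)$. We consider the *extended system*
$$
\begin{aligned}
&\partial_tw-\Delta w+\ell\Delta\varphi=g_1,\\
&(I-\tau\Delta)\partial_t\varphi+\Delta(\Delta\varphi+\Lambda w+\chi\sigma)=\Delta\big(\varphi^3+(\Lambda\ell-1)\varphi\big)+S(y)+g_2,\\
&\partial_t\sigma-\Delta\sigma+\chi\Delta\varphi=\lambda_B\sigma_B-c(y)\sigma+g_3.
\end{aligned}\tag{4.1}
$$
Problem (1.1)–(1.2) is the case $g=(u,0,0)$. With $\mathbb M:=\operatorname{diag}(I,I-\tau\Delta,I)$, we write (4.1) as
$$
\mathbb M(y'+Ay)=\mathcal F(y)+g.
$$

Let $\mathbb H$ be the Hilbert space with squared norm $\frac\Lambda\ell\|w\|^2+\|\varphi\|^2+\tau\|\nabla\varphi\|^2+\|\sigma\|^2$. Then $A$ is the self-adjoint operator in $\mathbb H$ associated with the form
$$
\tfrac\Lambda\ell\|\nabla w\|^2+\|\Delta\varphi\|^2+\|\nabla\sigma\|^2+2(\Lambda w+\chi\sigma,\Delta\varphi).
$$
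This form is closed and bounded below, and its domain is $X$. Since $W$ is an algebra and $V\subset L^6(\Omega)$, the map $\mathcal F:X\to H\times H\times H$ is $C^1$, with a derivative that is Lipschitz on bounded sets. For a bounded interval $I$, set
$$
\mathbb W(I):=H^1(I;\mathbb H)\cap L^2(I;D(A))\subset C^0(\bar I;X).
$$

**Proposition 4.1.** *For $y_0\in X$ and $g\in L^2(Q)^3$, system (4.1) has a unique solution $y\in\mathbb W(0,T)$ with $y(0)=y_0$. The solution map is $C^1$ and bounded on bounded sets, and*
$$
\|y\|_{L^\infty(0,T;\mathbb H)\cap L^2(0,T;X)}\le C\big(1+\|y_0\|_{\mathbb H}+\|g\|_{L^2(Q)}\big).\tag{4.2}
$$
*The same holds when $g_2$ is replaced by the feedback $-\overline{S(y)}\psi_0$. If $g=0$, then $y$ is smooth on $\overline\Omega\times(0,T]$.*

*Proof.* Local well-posedness and $C^1$ dependence follow from the contraction principle. The three estimates below give global bounds, and the feedback does not affect them.

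**First estimate.** Test with $y$ in $\mathbb H$. Since $(\Delta\varphi^3,\varphi)\le0$ and $|S(y)|\le C(1+|y|)$, Gronwall's lemma gives (4.2).

**Second estimate.** We bound $\varphi$ in $L^\infty(0,T;V)$. For $\tau>0$ this is contained in (4.2). For $\tau=0$, put
$$
E(\varphi):=\tfrac12\|\nabla\varphi\|^2+\tfrac14\int_\Omega\varphi^4,
$$
and test the second equation with $-\Delta\varphi+\varphi^3$. The mean of this function is bounded by $C(1+E)$, so
$$
E'\le C\big(\|y\|_X^2+\|S+g_2\|^2\big)+C\|S+g_2\|(1+E).
$$
Hence $E$ is bounded.

**Third estimate.** We have $\|\varphi^3\|_W\le C\|\varphi\|_{L^\infty}^2\|\varphi\|_W$ and $\|\varphi\|_{L^\infty}^2\le C\|\varphi\|_V\|\varphi\|_W$. Therefore $\|\mathcal F(y)\|\le C(1+\|y\|_X^2)$. Test with $Ay$ and apply Gronwall's lemma, using $\|y\|_X^2\in L^1(0,T)$. This bounds $y$ in $\mathbb W(0,T)$.

Finally, $\mathcal F$ is $C^\infty$ on the fractional power spaces of $A$ of order in $(3/4,1)$, whose elements are bounded functions. For $g=0$, the solution is therefore $C^\infty$ in time for $t>0$ [Hen81, §3.4]. Spatial smoothness follows by iterating elliptic regularity in (1.1) for $\theta$, $\mu$, $\varphi$ and $\sigma-\chi\varphi$. ∎

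By uniqueness, these solutions agree with those of [CCR25] whenever the latter are defined. We write $\mathcal S_t(y_0,u)$ for the state at time $t$ when $g=(u,0,0)$.

**Theorem 4.2 (approximate controllability).** *Assume (H1)–(H5). For all $T>0$, $y_0,y_1\in X$ and $\varepsilon>0$, there is $u\in C_c^\infty(\omega\times(0,T))$ such that*
$$
\|\mathcal S_T(y_0,u)-y_1\|_X<\varepsilon.
$$

**Theorem 4.3 (exact controllability to trajectories).** *Assume (H1)–(H5). Let $T>0$ and $\hat y_0\in X$, and suppose that $\hat y(t):=\mathcal S_t(\hat y_0,0)$ satisfies*
$$
(1-\tau)\lambda_D\,\hat\sigma\,k'(\hat\theta)\not\equiv\chi\Lambda\quad\text{in }\omega\times(0,T).\tag{4.3}
$$
*Then, for every $y_0\in X$, there is a continuous $u$ with compact support in $\omega\times(0,T)$ such that $\mathcal S_T(y_0,u)=\hat y(T)$.*

**Remark 4.4.** Condition (4.3) holds for every trajectory if $\lambda_D=0$ or $\tau=1$. For any parameters, it holds whenever the two sides differ on a subset of $\omega$ of positive measure at $t=0$. Such initial data form an open and dense subset of $X$. We do not know whether (4.3) can be removed.

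## 5 The extended system

Some of our constructions must depend continuously on a parameter. Let $P$ be a compact metric space, $y,y'\in C^0(P;X)$ and $T\ge0$. We write
$$
y\rightsquigarrow_Ty'
$$
if, for every $\varepsilon>0$, there are $t>0$ and $u\in C^0(P;L^2(\omega\times(0,t)))$ such that
$$
|t-T|<\varepsilon,\qquad\max_P\|\mathcal S_t(y,u)-y'\|_X<\varepsilon.
$$
By Proposition 4.1, $u$ may be taken with values in $C_c^\infty(\omega\times(0,t))$, and these relations can be composed, the times being added. They are also preserved under limits in $(T,y')$. We abbreviate $\rightsquigarrow_0$ to $\rightsquigarrow$.

Let $\mathcal K$ be the set of $\xi\in X$ such that $y\rightsquigarrow y+s\xi$ for all $P$, all $y\in C^0(P;X)$ and all $s\in C^0(P)$. It is a closed subspace. By a partition of unity, $y\rightsquigarrow y+\xi$ for every $\xi\in C^0(P;\mathcal K)$. We call such a move a *jump*.

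**Proposition 5.1.** *The space $\mathcal K$ contains $\mathbb M^{-1}C_c^\infty(\omega)^3$. Moreover, if $y$ solves (4.1) with $y(0)\in C^0(P;X)$ and $g\in C^0(P;L^2(\omega\times(0,T))^3)$, then $y(0)\rightsquigarrow_Ty(T)$.*

The proof uses two lemmas. The first reduces the second assertion to the first, one component at a time.

**Lemma 5.2.** *Let $j\in\{2,3\}$. Suppose that $\mathbb M^{-1}\psi\in\mathcal K$ for all $\psi\in C_c^\infty(\omega)^j\times\{0\}^{3-j}$. Then the second assertion of Proposition 5.1 holds whenever the last $3-j$ components of $g$ vanish.*

*Proof.* By density, we may assume that $g$ is continuous on $P\times[0,T]$, with values in a finite-dimensional space of such $\psi$. Put
$$
G(t):=\int_0^t\mathbb M^{-1}g,\qquad G_n(t):=G\big(T\lfloor nt/T\rfloor/n\big).
$$
Let $y_n$ start from $y(0)$, have the same jumps as $G_n$, and evolve with $u=0$ in between. Then $y(0)\rightsquigarrow_Ty_n(T)$. The function $\eta=y_n-G_n$ solves
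$$
\eta'+A\eta=\mathbb M^{-1}\mathcal F(\eta+G_n)-AG_n,
$$
and $y-G$ solves the same equation with $G$ in place of $G_n$. Since $G_n\to G$ uniformly in $D(A)$, Gronwall's lemma gives $y_n(T)\to y(T)$ in $C^0(P;X)$. ∎

**Lemma 5.3.** *Let $\xi\in C_c^\infty(\omega)^3$, and let $Z:X\to X$ be locally Lipschitz as a map into $\mathbb H$. Let $\gamma\in C^1([0,1];X)$ satisfy $\gamma'=Z(\gamma)$ and*
$$
\|Z(\eta)-Z(\gamma(s))\|_X\le L\|\eta-\gamma(s)\|_X\quad\text{whenever }\|\eta-\gamma(s)\|_X\le1.\tag{5.1}
$$
*Put $\mathcal F^\delta(\eta):=\big(0,\mathcal F_2(\eta),\lambda_B\sigma_B-c(\eta+\xi/\delta)\eta_3\big)$. For small $\delta$, the solution of*
$$
\eta'+A\eta=\mathbb M^{-1}\mathcal F^\delta(\eta)+\delta^{-1}Z(\eta),\qquad\eta(0)=\gamma(0),
$$
*exists on $[0,\delta]$, and $\eta(\delta)\to\gamma(1)$ in $X$ as $\delta\to0$. The convergence is uniform if the data depend continuously on a parameter in $P$ and $L$ is uniform.*

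*Proof.* The maps $\mathcal F^\delta$ are bounded on bounded sets, uniformly in $\delta$. As long as $\|\eta(\delta s)-\gamma(s)\|_X\le1$, their contribution to Duhamel's formula is $O(\delta^{1/2})$ in $X$. Also, $e^{-tA}\to I$ uniformly on the compact ranges of $\gamma$ and $\gamma'$. Hence
$$
\|\eta(\delta s)-\gamma(s)\|_X\le o(1)+CL\int_0^s\|\eta(\delta s')-\gamma(s')\|_X\,ds'.
$$
Gronwall's lemma and a continuation argument conclude the proof. ∎

In this lemma, $y=\eta+\xi/\delta$ solves (4.1) with
$$
g=\delta^{-1}\mathbb M\big(A\xi+Z(\eta)\big)+\mathcal F^\delta(\eta)-\mathcal F(y).\tag{5.2}
$$
Suppose that $\xi\in\mathcal K$ and that the second assertion of Proposition 5.1 is already known for this $g$. We jump by $\xi/\delta$, evolve for time $\delta$, and jump back. Letting $\delta\to0$ gives $\gamma(0)\rightsquigarrow\gamma(1)$. In each application below, the pair $(\xi,Z)$ may be multiplied by any $s\in C^0(P)$.

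*Proof of Proposition 5.1.* The functions $a,b,\psi$ below belong to $C_c^\infty(\omega)$.

**First step: the enthalpy.** Take $\xi=0$ and $Z=(a,0,0)$. Then $g=(a/\delta,0,0)$, so $(a,0,0)\in\mathcal K$.

**Second step: the phase.** Take $\xi=(a,0,0)$ and $Z=(0,Z_a,0)$, where
$$
Z_a(\varphi):=-J\big(\Lambda\Delta a+\lambda_Eh(\varphi)a\big).
$$
Then (5.2) gives $g=(-\Delta a/\delta,0,0)$. The field $Z_a$ is smooth on $W$ and bounded in $L^\infty(\Omega)$. It also satisfies $\|Z_a(\varphi)\|_W\le C(1+\|\varphi\|_{L^\infty})(1+\|\varphi\|_W)$, so its flow is complete. We can therefore move $\varphi$ along this flow, in either direction, without changing $w$ or $\sigma$.

Let $W_\omega$ be the closure of $JC_c^\infty(\omega)$ in $W$, and let $\mathcal G$ be the group generated by these flows. Its elements preserve the cosets of $W_\omega$. Let $\mathcal T_\varphi\subseteq W_\omega$ be the closed span of the vectors
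$$
D\Psi(\varphi)^{-1}Z_a(\Psi(\varphi)),\qquad\Psi\in\mathcal G,\quad a\in C_c^\infty(\omega).\tag{5.3}
$$
We claim that $\mathcal T_\varphi=W_\omega$ for every $\varphi\in W$. Since $D\Psi(\varphi)\mathcal T_\varphi=\mathcal T_{\Psi(\varphi)}$, it suffices to prove this at one point of each orbit.

Choose distinct $x_\pm\in\omega$ and a bump function $a_0$ with $a_0(0)=1$ and $\Delta a_0(0)<0$. Put
$$
a(x)=a_0\big((x-x_+)/\varepsilon\big)-a_0\big((x-x_-)/\varepsilon\big).
$$
For small $\varepsilon$, the quantities $\pm Z_a(\varphi)(x_\pm)$ have a positive lower bound independent of $\varphi$. Indeed, for $\tau=0$ the term $\Delta a$ dominates. For $\tau>0$ we have $Z_a=\frac\Lambda\tau a+O(\|a\|)$ in $L^\infty(\Omega)$. Following this flow makes $\varphi(x_-)<-1$ and $\varphi(x_+)$ arbitrarily large. We may thus assume that both open sets $\{\varphi<-1\}$ and $\{h'(\varphi)\ne0\}$ meet $\omega$.

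Let $\Xi\in W_\omega^*$ vanish on $\mathcal T_\varphi$, and define $p\in H^{-2}(\omega)$ by $\langle p,\psi\rangle:=\Xi(J\psi)$. Taking $\Psi=I$ gives
$$
\Lambda\Delta p+\lambda_Eh(\varphi)p=0\quad\text{in }\omega.\tag{5.4}
$$
As $h(\varphi)\in H^2(\Omega)$, elliptic regularity yields $p\in H^2_{\rm loc}(\omega)$. Next, take for $\Psi$ the flow of $Z_b$ and differentiate at time zero. With $f:=p\,h'(\varphi)$, we obtain
$$
\int_\omega f\,(aZ_b-bZ_a)=0\quad\text{for all }a,b.
$$

- If $\tau=0$, choose $b=1$ near the support of $a$. It follows that $f$ is harmonic in $\omega$. Since $f$ vanishes where $\varphi<-1$, it is zero.
- If $\tau>0$, choose $0\le b\not\equiv0$ supported where $\varphi<-1$. Then $fb=0$, so $fZ_b=0$. Outside the support of $b$ we have $Z_b=-\frac\Lambda\tau Jb<0$, by the strong maximum principle. Again $f=0$.

Thus $p$ vanishes on a nonempty open set. Unique continuation for (5.4) gives $p=0$, and the claim follows.

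Now fix $y\in C^0(P;X)$ and consider the closed nonempty set
$$
\mathcal C:=\{\xi\in C^0(P;W_\omega):y\rightsquigarrow y+(0,\xi,0)\}.
$$
Write $|\cdot|$ for the norm of $C^0(P;W_\omega)$, and let $\xi^*$ be any element of this space. Ekeland's variational principle gives $\xi\in\mathcal C$ such that
$$
|\xi'-\xi^*|\ge|\xi-\xi^*|-\tfrac12|\xi'-\xi|\quad\text{for all }\xi'\in\mathcal C.
$$
Suppose that $v:=\xi^*-\xi\ne0$. By the claim and a partition of unity, some finite combination $v'$ of the fields (5.3), evaluated at $\varphi+\xi$ and with coefficients in $C^0(P)$, satisfies $|v'-v|\le|v|/4$.

The flows of these fields are conjugates of the flows of the $Z_a$, so we can follow them. Composing them produces elements $\xi'=\xi+\varepsilon v'+o(\varepsilon)$ of $\mathcal C$. Ekeland's inequality then gives $1-\frac34\varepsilon\ge1-\frac58\varepsilon+o(\varepsilon)$, which is false for small $\varepsilon$.

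Hence $\{0\}\times W_\omega\times\{0\}\subset\mathcal K$, and Lemma 5.2 applies with $j=2$. Note also that $C_c^\infty(\omega)\subset W_\omega$, because $\psi=J(\psi-\tau\Delta\psi)$.

**Third step: Laplacians in the nutrient.** Take $\xi=(0,\psi,0)$ and $Z=(0,0,-\chi\Delta\psi)$. In (5.2), $g_3=0$, and $g_1,g_2$ are square integrable and vanish outside the support of $\psi$. Therefore $(0,0,\Delta\psi)\in\mathcal K$.

**Fourth step: the nutrient.** Let $b\in\Delta C_c^\infty(\omega)$, and let $w^*,\varphi^*$ be smooth. After a jump in the first two components, which we undo afterwards, we may assume that $(w,\varphi)=(w^*,\varphi^*)$ near the support of $b$. Take
$$
\xi=(0,0,b),\qquad Z(\eta)=\big(0,0,\Delta b-c(\eta)b\big).
$$
The curve $\gamma$ is a segment, and (5.1) holds because $\nabla w^*$ and $\nabla\varphi^*$ are bounded. Moreover,
$$
g=\delta^{-1}\big(0,\ \chi\Delta b-\lambda_Ph(\eta_2)b,\ 0\big).
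$$
Together with the third step, this shows that $(0,0,c(w^*,\varphi^*)b)\in\mathcal K$.

By (H4), there is $z_0\in\mathbb R^2$ with $\nabla c(z_0)\ne0$. Given $\psi$, choose $b\in\Delta C_c^\infty(\omega)$ equal to $1$ on its support, and take $(w^*,\varphi^*)=z_0+\varepsilon\psi\nabla c(z_0)$. Differentiating at $\varepsilon=0$ gives $(0,0,|\nabla c(z_0)|^2\psi)\in\mathcal K$. Lemma 5.2 with $j=3$ completes the proof. ∎

## 6 The approximate controllability

In this section $P$ is a single point. By Proposition 5.1, we may use all three sources in $\omega$, as well as jumps of $\varphi$ by elements of $JC_c^\infty(\omega)$. A jump by $mJ\psi_0$ adds $m$ to $\bar\varphi$.

We call a solution of (4.1) *pinned* if $g_2=-\overline{S(y)}\psi_0$. Unless stated otherwise, $g_1=g_3=0$. For a pinned solution, $\bar\varphi$ is constant and
$$
\mathcal M\partial_t\varphi-\Delta\varphi+\Pi\varphi^3=R(y),\tag{6.1}
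$$
where
$$
R(y):=\Pi\big(\Lambda w+\chi\sigma+(1-\Lambda\ell)\varphi\big)+\mathcal N\big(S(y)-\overline{S(y)}\psi_0\big).
$$

### 6.1 Two stability estimates

The first lemma shows that it is enough to approach a target in weak norms.

**Lemma 6.1.** *Let $y_n,y\in X$ satisfy $\overline{\varphi_n}=\bar\varphi$ and*
$$
|w_n-w|_*+|\varphi_n-\varphi|_{\mathcal M}+|\sigma_n-\sigma|_*\to0.
$$
*If $y^0\rightsquigarrow_{\delta_n}y_n$ and $\delta_n\to\delta$, then $y^0\rightsquigarrow_\delta y$.*

*Proof.* Denote by $y_n(t)$ and $y(t)$ the pinned solutions on $[0,1]$ with these initial data, and by $(D_1,D,D_3)$ their difference. The solution $y(t)$ is bounded in $L^3(\Omega)^3$, and $L^{6/5}(\Omega)\subset V^*$. Hence
$$
\|R(y_n)-R(y)\|\le C(\|D_1\|+\|D\|+\|D_3\|).
$$
There are uniformly bounded coefficients $c_1,c_2$ such that
$$
\partial_tD_1-\Delta D_1=-\ell\Delta D,\qquad
\partial_tD_3-\Delta D_3+c(y_n)D_3=-\chi\Delta D-(c_1D_1+c_2D)\sigma.
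$$
Split the solution of this linear system into the contribution of its initial data and that of $D$. By Lemma 2.1, the first tends to zero in $L^{4/3}(0,1;H)$. The second is bounded in $L^2(0,t;H)$ by $C\|D\|_{L^2(0,t;H)}$.

Test the difference of the equations (6.1) with $D$. By (2.2) and Young's inequality,
$$
|D(t)|_{\mathcal M}^2+\int_0^t\big(\|\nabla D\|^2+\|D\|^4\big)\le o(1)+C\int_0^t\|D\|^2.
$$
By (2.1) and Gronwall's lemma, $y_n(\cdot)\to y(\cdot)$ in $L^{4/3}(0,1;\mathbb H)$.

Fix $t\in(0,1)$. Along a subsequence, the solutions are bounded in $\mathbb H$ at some time before $t/4$. By (4.2), they are bounded in $X$ at suitable times before $t/2$, and hence in $\mathbb W(t/2,t)$. This space embeds compactly in $L^2(t/2,t;X)$. A further subsequence thus converges in $X$ at some time before $t$, and therefore at $t$. This gives $y^0\rightsquigarrow_{\delta+t}y(t)$, and we let $t\to0$. ∎

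**Lemma 6.2.** *Let $\delta\le1$. Suppose that $D=\varphi-\Phi$ has zero mean and satisfies on $(0,\delta)$*
$$
\mathcal M\partial_tD-\Delta D+\Pi(\varphi^3-\Phi^3)=R,\qquad\|R\|_{4/3}\le\varepsilon+C_0\|D\|_{4/3}.
$$
*Then*
$$
|D(\delta)|_{\mathcal M}^2+\|D\|_4^4\le C\big(|D(0)|_{\mathcal M}^2+\varepsilon^{4/3}+\delta\big).
$$

*Proof.* Test with $D$ and use (2.2). The right-hand side contributes at most $(\varepsilon+C_0\delta^{1/2}\|D\|_4)\|D\|_4$. Young's inequality gives the result. ∎

### 6.2 Erasing the phase

**Lemma 6.3.** *For every $(w_0,\varphi_0,\sigma_0)\in X$ we have $(w_0,\varphi_0,\sigma_0)\rightsquigarrow(w_0,0,\sigma_0)$.*

*Proof.* After a jump, we may assume that $\overline{\varphi_0}=0$.

**First step: a model equation.** Consider
$$
\mathcal M\partial_t\Phi-\Delta\Phi+\Pi\Phi^3=0,\qquad\bar\Phi\equiv m.\tag{6.2}
$$
By the proof of Proposition 4.1, this equation defines a continuous semiflow on $W$, which is odd. The energy $E$ is nonincreasing. So is the $|\cdot|_{\mathcal M}$-distance between two solutions with the same mean. Comparison with the constant solution $m$, using (2.2), gives
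$$
|\Phi(t)-m|_{\mathcal M}\le e^{-m^2t/C}|\Phi(0)-m|_{\mathcal M}.\tag{6.3}
$$
If $m=0$, then $Y:=|\Phi|_{\mathcal M}^2$ satisfies both $Y'\le-Y^2/C$ and $Y'\le-4E$. Hence $Y(t)\le C/t$ and, whatever the initial datum,
$$
E(\Phi(t))\le Ct^{-2},\qquad\|\Phi(t)\|\le Ct^{-1/2}.\tag{6.4}
$$

**Second step: choice of the jumps.** Fix $\varepsilon\in(0,1/2)$. By (6.4), there is $n$ with the following property. If a solution of zero mean is orthogonal, at time $\varepsilon$, to the first $n$ nonconstant Neumann eigenfunctions, then $|\Phi(\varepsilon)|_{\mathcal M}\le\varepsilon$.

Let $N$ be large, and let $a$ belong to the unit sphere of $\mathbb R^{n+1}$. We use $n+1$ consecutive time intervals of length $N^{-3/2}$, followed by one of length $\varepsilon$. The total length is $\delta=(n+1)N^{-3/2}+\varepsilon$. At the start of the $i$-th short interval, a jump by a multiple of $J\psi_0$ sets the mean to $Na_i$. At the start of the last interval, such a jump sets it to zero.

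Let $\Phi^0$ and $\Phi$ solve (6.2) with these jumps, starting from $0$ and $\varphi_0$ respectively. The map $a\mapsto\Phi^0(\delta)$ is continuous and odd. By the Borsuk–Ulam theorem, we can choose $a$ so that $\Phi^0(\delta)$ is orthogonal to the $n$ eigenfunctions. Then $|\Phi^0(\delta)|_{\mathcal M}\le\varepsilon$.

Both solutions have energy at most $C_nN^4$, and some $i$ satisfies $a_i^2\ge1/(n+1)$. By (6.3), their distance at the end of the $i$-th interval is at most $C_nN\exp(-N^{1/2}/C_n)$. It does not increase afterwards.

The short intervals contribute at most $C_nN\cdot N^{-9/8}$ to $\|\Phi\|_{4/3}$. By (6.4), the last interval contributes at most $C\varepsilon^{1/4}$. For large $N$ we therefore have
$$
\delta\le2\varepsilon,\qquad|\Phi(\delta)|_{\mathcal M}\le2\varepsilon,\qquad\|\Phi\|_{4/3}\le C\varepsilon^{1/4},
$$
with $C$ independent of $\varepsilon$.

**Third step: the full system.** Let $y$ be the pinned solution with the same jumps. Lemma 2.1, applied to $w-w_0$ and $\sigma-\sigma_0$, gives
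$$
\|w-w_0\|_{4/3}+\|\sigma-\sigma_0\|_{4/3}+|w(\delta)-w_0|_*+|\sigma(\delta)-\sigma_0|_*\le C\big(\delta^{3/4}+\|\varphi\|_{4/3}\big).\tag{6.5}
$$
The difference $D=\varphi-\Phi$ has no jumps and starts from zero. Moreover, $\|R(y)\|_{4/3}\le C\varepsilon^{1/4}+C\|D\|_{4/3}$. By Lemma 6.2, both $|\varphi(\delta)|_{\mathcal M}$ and $\|\varphi\|_{4/3}$ tend to zero with $\varepsilon$. We conclude by (6.5) and Lemma 6.1. ∎

**Lemma 6.4.** *For all $y_0\in X$ and $w_1,\sigma_1\in V$ we have $y_0\rightsquigarrow(w_1,0,\sigma_1)$.*

*Proof.* By Lemma 6.3, we may assume that $\varphi_0=0$. Fix $\delta\in(0,1)$ and put $c_\infty:=\lambda_B+\lambda_Dk(+\infty)$. Consider
$$
\partial_tw_\infty-\Delta w_\infty=g_1,\qquad\partial_t\sigma_\infty-\Delta\sigma_\infty+c_\infty\sigma_\infty=\lambda_B\sigma_B+g_3,
$$
with initial data $w_0,\sigma_0$. The heat equation is approximately controllable in $H$ from $\omega$. We can therefore choose $g_1,g_3$ so that the values at time $\delta$ are as close as we wish to $w_1,\sigma_1$.

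Jump by $-NJ\psi_0$, and follow the pinned solution with these $g_1,g_3$. By (4.2), $\|R(y)\|\le CN$. Testing (6.1) with $D:=\varphi+N$ and using (2.2), we find
$$
\tfrac d{dt}|D|_{\mathcal M}^2+N^2\|D\|^2\le C,\qquad|D(0)|_{\mathcal M}\le CN.
$$
It follows that $\|D\|_2\le C$, that $|D(1/N)|_{\mathcal M}\le C/N$, and that $\|D\|_{L^2(1/N,\delta;H)}\le C/N$. Hence $\|D\|_{4/3}\to0$ as $N\to\infty$.

By Lemma 2.1, $\|w-w_\infty\|_{4/3}+|w(\delta)-w_\infty(\delta)|_*\to0$. Thus $\varphi\to-\infty$ and $\theta\to+\infty$ in measure, and $c(y)\to c_\infty$ boundedly in measure. Apply Lemma 2.1 to $\sigma-\sigma_\infty$, with $F_1=-\chi D$ and $F_2=(c_\infty-c(y))\sigma_\infty$. This gives $|\sigma(\delta)-\sigma_\infty(\delta)|_*\to0$.

By Lemma 6.3, $y_0\rightsquigarrow_\delta(w(\delta),0,\sigma(\delta))$. Lemma 6.1 then yields $y_0\rightsquigarrow_\delta(w_1,0,\sigma_1)$, and we let $\delta\to0$. ∎

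### 6.3 Writing the target

**Lemma 6.5.** *For all $y_0\in X$, $w_1,\sigma_1\in V$ and $B\in C_c^\infty(\Omega)$ we have $y_0\rightsquigarrow(w_1,J\Delta B,\sigma_1)$.*

*Proof.* Let $\gamma\to\infty$, and put $\delta=1/\gamma$, $s=\gamma^2t$ and $\vartheta=\gamma x_1$.

**First step: an approximate solution.** By a *profile* we mean a finite sum of terms $a(x)b(s)\cos j\vartheta$ or $a(x)b(s)\sin j\vartheta$. Here $j\ge1$, $a\in C_c^\infty(\Omega)$, and $b$ decays exponentially together with its derivatives. The operator $\mathcal D:=\tau\partial_s-\partial_\vartheta^2$ has a right inverse $\mathcal D^{-1}$ on profiles. When $\tau>0$, we choose the one with zero value at $s=0$. Below, $\partial_1$ differentiates only the amplitudes $a(x)$.

Take $B_1\in C_c^\infty(\Omega)$ equal to $1$ on the support of $B$, and set
$$
v_0=B_1e^{-s}\cos\vartheta+Be^{-4s}\cos2\vartheta,\qquad v_1=2s\,\partial_1\partial_\vartheta v_0,\qquad v=\gamma^{8/3}v_0+\gamma^{5/3}v_1.
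$$
We have $(\partial_s-\partial_\vartheta^2)v_0=0$ and $(\partial_s-\partial_\vartheta^2)v_1=2\partial_1\partial_\vartheta v_0$. Hence
$$
|v|+|\partial_tv-\Delta v|\le C\gamma^{8/3}e^{-s/2}.\tag{6.6}
$$
Let
$$
p_0:=\mathcal D^{-1}v_0=B_1\beta_1(s)\cos\vartheta+B\beta_2(s)\cos2\vartheta.
$$
The functions $\beta_1,\beta_2$ are positive for $s>0$. The mean of $p_0^3$ with respect to $\vartheta$ is $\beta'(s)B$, where
$$
\beta(s):=\tfrac34\int_0^s\beta_1^2\beta_2,\qquad0<\beta(\infty)<\infty.
$$
Define
$$
p_1=\mathcal D^{-1}(\beta'B-p_0^3),\qquad p_2=\mathcal D^{-1}(v_1+2\partial_1\partial_\vartheta p_0),
$$
$$
p=\gamma^{2/3}p_0+p_1+\gamma^{-1/3}p_2,\qquad\Phi=\Pi p+\beta(s)J\Delta B.
$$
For some $\nu>0$, the following relations hold, with errors measured in $H$:
$$
\begin{aligned}
(\tau\partial_t-\Delta)p&=v+\gamma^2(\beta'B-p_0^3)+O(\gamma e^{-\nu s}),\\
\mathcal N\Pi\partial_tp&=O(\gamma^{2/3}e^{-\nu s}),\\
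(\mathcal M\partial_t-\Delta)(\beta J\Delta B)&=-\gamma^2\beta'\Pi B+O(1),\\
\Phi^3&=\gamma^2p_0^3+O(\gamma^{4/3}e^{-\nu s}+1).
\end{aligned}
$$
The second follows from two integrations by parts in $x_1$. Applying $\Pi$ and adding, we obtain
$$
\|\mathcal M\partial_t\Phi-\Delta\Phi+\Pi\Phi^3-\Pi v\|_{4/3}\le C\gamma^{-1/6}.\tag{6.7}
$$
Moreover,
$$
|\Phi(0)|_{\mathcal M}\to0,\qquad\|\Phi\|_{4/3}\to0,\qquad\Phi(\delta)\to\beta(\infty)J\Delta B\ \text{ in }H.\tag{6.8}
$$
For the first limit, note that $\Phi(0)=0$ if $\tau>0$, while $\|\Phi(0)\|_{V^*}\le C\gamma^{-1/3}$ if $\tau=0$.

**Second step: the initial state.** Put
$$
(\alpha_1,\alpha_3):=\frac{(\lambda_P,\lambda_E)}{\Lambda\lambda_P+\chi\lambda_E}.
$$
Then $\Lambda\alpha_1+\chi\alpha_3=1$ and $\lambda_P\alpha_3=\lambda_E\alpha_1$. A wave $(\alpha_1v,\alpha_3v)$ in $(w,\sigma)$ therefore enters the chemical potential but cancels in $S$:
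$$
\|R(y)-\Pi v\|\le C\big(1+\|\varphi\|+\|w-\alpha_1v\|+\|\sigma-\alpha_3v\|\big).\tag{6.9}
$$
Given a pinned solution $y$, let
$$
F_1=-\alpha_1(\partial_tv-\Delta v),\qquad F_3=-\alpha_3\big(\partial_tv-\Delta v+c(y)v\big).
$$
By (6.6), $\|F_i(t)\|\le C\gamma^{8/3}e^{-s/2}$, whatever $y$ is. Let $P_\gamma$ be the projection onto the eigenspaces of $-\Delta$ with eigenvalues at most $\gamma^2/4$, and set
$$
\zeta_i^0:=-\int_0^\delta e^{-t\Delta}P_\gamma F_i(t)\,dt.\tag{6.10}
$$
We want $y$ to start from
$$
y(0)=\big(w_1+\alpha_1v(0)+\zeta_1^0,\ 0,\ \sigma_1+\alpha_3v(0)+\zeta_3^0\big).\tag{6.11}
$$
The vector $\zeta_1^0$ does not depend on $y$. Relations (6.10)–(6.11) define a continuous self-map of a ball of radius $C\gamma^{2/3}$ in the finite-dimensional space $P_\gamma H$, acting on $\zeta_3^0$. Brouwer's theorem provides a solution $y$ for which both relations hold. By Lemma 6.4, $y_0\rightsquigarrow y(0)$.

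**Third step: comparison.** Let $\zeta_i$ solve $\partial_t\zeta_i-\Delta\zeta_i=F_i$ with $\zeta_i(0)=\zeta_i^0$. Its low modes vanish at time $\delta$, and its high modes vanish at time $0$. Integrating the former backward and the latter forward gives
$$
\|\zeta_i(t)\|\le C\gamma^{2/3}e^{-s/4},\qquad\|\zeta_i\|_{4/3}\le C\gamma^{-5/6}.
$$
The functions $\tilde w=w-w_1-\alpha_1v-\zeta_1$ and $\tilde\sigma=\sigma-\sigma_1-\alpha_3v-\zeta_3$ vanish at $t=0$ and solve
$$
\partial_t\tilde w-\Delta\tilde w=\Delta(w_1-\ell\varphi),
$$
$$
\partial_t\tilde\sigma-\Delta\tilde\sigma+c(y)\tilde\sigma=\Delta(\sigma_1-\chi\varphi)+\lambda_B\sigma_B-c(y)(\sigma_1+\zeta_3).
$$
By Lemma 2.1,
$$
\|\tilde w\|_{4/3}+\|\tilde\sigma\|_{4/3}+|\tilde w(\delta)|_*+|\tilde\sigma(\delta)|_*\le o(1)+C\|\varphi\|_{4/3}.
$$
In view of (6.7)–(6.9), Lemma 6.2 applies to $\varphi-\Phi$ with $\varepsilon=o(1)$. Also, $v(\delta)$ and $\zeta_i(\delta)$ tend to zero in $H$. Thus $y(\delta)$ converges to $(w_1,\beta(\infty)J\Delta B,\sigma_1)$ in the sense of Lemma 6.1. Since $\beta(\infty)$ does not depend on $B$, that lemma gives the assertion after rescaling $B$. ∎

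*Proof of Theorem 4.2.* After a final jump, Lemma 6.5 gives
$$
y_0\rightsquigarrow\big(w_1,J(\Delta B+\psi),\sigma_1\big)\quad\text{for all }B\in C_c^\infty(\Omega),\ \psi\in C_c^\infty(\omega).
$$
These phases are dense in $H$. Indeed, if $f$ is orthogonal to all of them, then $Jf$ is harmonic in $\Omega$ and vanishes in $\omega$, so $f=0$. Their means can be adjusted by multiples of $J\psi_0$. Lemma 6.1 therefore yields
$$
y_0\rightsquigarrow y_1\quad\text{for all }y_0,y_1\in X.\tag{6.12}
$$
To obtain the prescribed time, choose $t_*\in(0,T)$ with $\|\mathcal S_{t_*}(y_1,0)-y_1\|_X<\varepsilon/2$. Use $u=0$ until time $T-t_*$, then approach $y_1$ by (6.12), and use $u=0$ again until time $T$. If the middle step is short and accurate enough, the final error is less than $\varepsilon$. ∎

## 7 The exact controllability to trajectories

Let $\hat y$ satisfy (4.3). After shrinking $\omega$, we find an interval $[t_0-T_1,t_0+T_1]\subset(0,T)$ such that the two sides of (4.3) differ everywhere on its product with $\overline\omega$. We shift time so that $t_0=0$, and put
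$$
Q_1:=\Omega\times(0,T_1),\qquad O:=\omega\times(0,T_1).
$$

### 7.1 Carleman estimates

Fix a ball $\omega_0\Subset\omega$. By [FI96, Lemma 1.1], there is $\eta_0\in C^\infty(\overline\Omega)$ which is positive in $\Omega$, vanishes on $\partial\Omega$, and has no critical point in $\overline\Omega\setminus\omega_0$. Put
$$
\alpha:=e^{2\lambda\max\eta_0}-e^{\lambda\eta_0}.
$$

**Lemma 7.1.** *For each large $\lambda$ there is $C$ with the following property. If $s$ is large, $\zeta\in\mathbb C$ satisfies $|\operatorname{Re}\zeta|\le|\operatorname{Im}\zeta|$, and $p$ is a smooth complex function with $\partial_\nu p=0$, then*
$$
\|e^{-s\alpha}p\|+s^{-1}\|e^{-s\alpha}\nabla p\|\le C\big(s^{-3/2}\|e^{-s\alpha}(\Delta+\zeta)p\|+\|e^{-s\alpha}p\|_{L^2(\omega_0)}\big).
$$
*The threshold for $s$ does not depend on $\zeta$.*

*Proof.* For either sign, let
$$
\Theta=e^{\pm\lambda\eta_0},\qquad m=s\lambda\Theta,\qquad v=e^{s\Theta}p,\qquad g=e^{s\Theta}(\Delta+\zeta)p.
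$$
Take $s$ so large that $m\ge\lambda^2\ge1$. Until the last step, constants are independent of $\lambda$.

Multiply $(\Delta+\zeta)p$ by $me^{2s\Theta}p^*$, where $^*$ denotes complex conjugation, and integrate. The imaginary part bounds $|\operatorname{Im}\zeta|\int m|v|^2$ by $C\int(m|g||v|+m^2|v|e^{s\Theta}|\nabla p|)$. Since $|\operatorname{Re}\zeta|\le|\operatorname{Im}\zeta|$, the real part then gives
$$
\int_\Omega m\big(e^{2s\Theta}|\nabla p|^2+|\nabla v|^2\big)\le C\int_\Omega\big(m^3|v|^2+|g|^2\big).\tag{7.1}
$$
Next, $g=P_1v+P_2v$, where
$$
P_1=\Delta+s^2|\nabla\Theta|^2+\operatorname{Re}\zeta,\qquad P_2=-2s\nabla\Theta\cdot\nabla-s\Delta\Theta+i\operatorname{Im}\zeta.
$$
Integration by parts yields
$$
\operatorname{Re}(P_1v,P_2v)=\int_\Omega\Big(2sD^2\Theta(\nabla v,\nabla v^*)+2s^3D^2\Theta(\nabla\Theta,\nabla\Theta)|v|^2+s\operatorname{Re}(v^*\nabla\Delta\Theta\cdot\nabla v)\Big)+B_\pm,
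$$
$$
B_\pm=\operatorname{Re}\int_{\partial\Omega}\Big(\partial_\nu v\,(P_2v)^*+s\partial_\nu\Theta\big[|\nabla v|^2-(s^2|\nabla\Theta|^2+\operatorname{Re}\zeta)|v|^2\big]\Big).
$$
The integral over $\Omega$ is at least
$$
2\lambda\int_\Omega m^3|\nabla\eta_0|^4|v|^2-C\int_\Omega\big(m^3|v|^2+m|\nabla v|^2\big).
$$
On $\partial\Omega$ we have $v_+=v_-$, $\nabla\Theta_+=-\nabla\Theta_-$ and $\partial_\nu v=s\,\partial_\nu\Theta\,v$, and $\nabla\Theta$ is normal. All boundary terms cancel in the sum except
$$
B_++B_-=-2s^2\lambda^2\int_{\partial\Omega}\partial_\nu\eta_0\,\Delta\eta_0\,|v_+|^2.
$$
By the trace inequality in $W^{1,1}(\Omega)$, this is bounded in modulus by $C\int_\Omega(m_+^3|v_+|^2+m_+|\nabla v_+|^2)$.

Add the two identities, and use $\operatorname{Re}(P_1v,P_2v)\le\frac12\|g\|^2$, (7.1) and $\Theta_-\le\Theta_+$. We obtain
$$
\lambda\int_\Omega m_+^3|\nabla\eta_0|^4|v_+|^2\le C\int_\Omega\big(m_+^3|v_+|^2+|g_+|^2\big).
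$$
For large $\lambda$, the first term on the right is absorbed outside $\omega_0$. Together with (7.1), this proves the lemma. ∎

Fix $\lambda$ so large that Lemma 7.1 and estimate (7.2) below apply, and that $\max\alpha\le\frac{21}{20}\min\alpha$. From now on,
$$
s=s(t):=\frac{s_0}{t(T_1-t)},\qquad[\![v]\!]:=\|e^{-s\alpha}v\|_{L^2(Q_1)},
$$
and a subscript restricts the spatial integral. Note that $s'=(2t-T_1)s^2/s_0$.

Let $\nu_0>0$. For smooth $v$ with $\partial_\nu v=0$, the estimate of [FI96, Lemma 1.2], applied to $s^{-3/2}v$, reads
$$
\mathcal I(v):=[\![v]\!]+[\![s^{-1}\nabla v]\!]+[\![s^{-2}\Delta v]\!]+[\![s^{-2}\partial_tv]\!]\le C\big([\![s^{-3/2}(\nu_0\partial_tv+\Delta v)]\!]+[\![v]\!]_{\omega_0}\big).\tag{7.2}
$$
Here and in the next lemma, $s_0$ is large and $C$ does not depend on it.

We also use a partition of unity $\pi_j(t):=\pi(s(t)-j)$, where $0\le\pi\in C_c^\infty(-1,1)$ and $\sum_j\pi(\cdot-j)=1$. On the support of $\pi_j$, the weight $e^{-s\alpha}$ is comparable to $e^{-j\alpha}$. Moreover $|\pi_j'|\le Cs^2$, and higher derivatives grow polynomially in $j$.

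**Lemma 7.2.** *Let $p$ be smooth on $\overline{Q_1}$, let $q=-\Delta p$, and assume $\partial_\nu p=\partial_\nu q=0$. With $Lp:=-\partial_t(p+\tau q)-\Delta q$,*
$$
[\![s^{-5/4}q]\!]\le C\big([\![s^{-11/4}Lp]\!]+[\![s^{-3/4}p]\!]+[\![s^{-5/4}q]\!]_{\omega_0}+[\![p]\!]_{\omega_0}+[\![s^{-5/2}\partial_tp]\!]_{\omega_0}\big).
$$

*Proof.* If $\tau>0$, then $(\tau\partial_t+\Delta)(p+\tau q)=-\tau Lp-q$. Apply (7.2) to $s^{-5/4}(p+\tau q)$ and absorb the lower-order terms.

Let $\tau=0$. Suppose first that $s$ is constant and that $p$ has compact support in time. The Fourier transform in time turns $L$ into
$$
\Delta^2-i\xi=(\Delta+\zeta)(\Delta-\zeta),\qquad\zeta^2=i\xi.
$$
Let $\tilde p$ be the transform of $p$. Apply Lemma 7.1 to $(\Delta-\zeta)\tilde p$ and to $(\Delta+\zeta)\tilde p$, and add. Since $|\zeta|\le s^{5/4}+s^{-5/4}|\xi|$, Plancherel's theorem gives the inequality.

In general, apply this case to $\pi_jp$ with the constant $s=j$, and sum the squares. The terms containing $\pi_j'$ are bounded by $C[\![s^{-3/4}p]\!]+C[\![p]\!]_{\omega_0}$. ∎

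### 7.2 The adjoint system

The linearisation of (4.1) at $\hat y$ is
$$
\mathcal LY:=\mathbb M(Y'+AY)-D\mathcal F(\hat y)Y.
$$
For $U=(z,p,r)$ and $q:=-\Delta p$, its formal $L^2$ adjoint $\mathcal L^*U=F$ is given by
$$
\begin{aligned}
&-\partial_tz-\Delta z-\Lambda(q-a_1p-a_2r)=F_1,\\
&-\partial_t(p+\tau q)-\Delta q+\ell\Delta z+\chi\Delta r+a_3q+a_4p+a_5r=F_2,\\
&-\partial_tr-\Delta r-\chi q+a_6p+a_7r=F_3,
\end{aligned}\tag{7.3}
$$
with Neumann conditions for $z,p,q,r$. All coefficients are smooth. We need only the values
$$
a_1=\lambda_Eh(\hat\varphi)/\Lambda\ge0,\qquad a_2=\lambda_D\hat\sigma k'(\hat\theta)/\Lambda.
$$
Let $\mathcal T$ be the space of smooth triples that satisfy these boundary conditions and have compact support in time. Solutions that are merely square integrable are understood by transposition against $\mathcal T$.

**Regularity.** After time reversal and multiplication of $z$ by $\ell/\Lambda$, system (7.3) takes the form $U'+AU=B(t)U+\mathbb M^{-1}F$, with $F_1$ rescaled in the same way. The equation $\mathcal LY=F$ has this form too. In both cases $B$ is smooth in time and bounded from $X$ to $\mathbb H$ and from $\mathbb H$ to $X^*$. Hence, for time intervals $I\Subset I'$ with $\operatorname{dist}(I,\partial I')\ge\delta$ and $\delta\le1$, solutions of either equation satisfy
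$$
\|U\|_{\mathbb W(I)}\le C\delta^{-2}\big(\|U\|_{L^2(\Omega\times I')}+\|F\|_{L^2(\Omega\times I')}\big),\tag{7.4}
$$
$$
\|U\|_{H^K(\Omega\times I)}\le C\delta^{-K'}\big(\|U\|_{L^2(\Omega\times I')}+\|F\|_{H^{K'}(\Omega\times I')}\big),\tag{7.5}
$$
where $K'$ depends on $K$. Indeed, a first time cutoff produces a source in $L^2(X^*)$, and so gives $U\in L^2(X)$. A second cutoff gives (7.4). Differentiation in time and Neumann elliptic regularity then give (7.5). Transposition solutions agree with variational ones because the dual problem with smooth data has smooth solutions.

We also use backward uniqueness [BT73]: if $U\in\mathbb W(I)$ satisfies $\|U'+AU\|_{\mathbb H}\le C\|U\|_X$ and vanishes at one time, then $U\equiv0$.

Put $\rho(t):=\exp\big(-s(t)\min\alpha/20\big)$, so that $\rho^{21}\le e^{-s\alpha}\le\rho^{20}$.

**Proposition 7.3.** *For a suitable $s_0$, there is a compact interval $I\subset(0,T_1)$ such that every $U\in\mathcal T$ on $Q_1$ satisfies*
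$$
\|\rho^{22}U\|_{L^2(Q_1)}\le C\big(\|\rho^{15}\mathcal L^*U\|_{L^2(Q_1)}+\|\rho^{15}z\|_{H^{-3}(O)}+\|U\|_{L^2(\Omega\times I)}\big).\tag{7.6}
$$

*Proof.* Let $F=\mathcal L^*U$ and
$$
\mathcal E:=\mathcal I(z)+\mathcal I(r)+[\![p]\!]+[\![s^{-1}\nabla p]\!]+[\![s^{-5/4}q]\!].
$$

**First estimate.** Apply (7.2) to $z$ and $r$, Lemma 7.1 with $\zeta=0$ to $p$, and Lemma 7.2 to $q$. All coupling terms are bounded by $C(\min s)^{-1/4}\mathcal E$. We fix $s_0$ so large that they are absorbed, and obtain
$$
\mathcal E\le C\big([\![F]\!]+[\![z]\!]_{\omega_0}+[\![G]\!]_{\omega_0}\big),\qquad G:=|p|+|r|+s^{-5/4}|q|+s^{-5/2}|\partial_tp|.\tag{7.7}
$$
This estimate does not require compact support in time.

**Second estimate.** We now remove $G$, up to a term on a compact time interval. In $O$, we use three symbols for linear combinations with smooth coefficients:

- $\mathcal R_0$ for combinations of $p,r$;
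- $\mathcal R_1$ for combinations of $p,r,\nabla p,\nabla r$;
- $\mathcal O$ for combinations of space-time derivatives of $z$ and $F$ of order at most four.

Let $\mathcal B$ be the sum of the norms $[\![\cdot]\!]_\omega$ of these derivatives of $z$ and $F$.

The first and third equations of (7.3) give
$$
q=a_1p+a_2r+\mathcal O,\qquad\Delta p=\mathcal R_0+\mathcal O,\qquad\Delta r=-\partial_tr+\mathcal R_0+\mathcal O.
$$
Therefore $\Delta q=-a_2\partial_tr+\mathcal R_1+\mathcal O$, and the second equation becomes
$$
(1+\tau a_1)\partial_tp+\big(\chi-(1-\tau)a_2\big)\partial_tr=\mathcal R_1+\mathcal O.
$$
By the choice of $\omega$ and $T_1$, the function
$$
\kappa:=\frac{\chi-(1-\tau)a_2}{1+\tau a_1}
$$
has no zero on $\overline O$. For $v:=p+\kappa r$ we obtain
$$
\partial_tv=\mathcal R_1+\mathcal O,\qquad\partial_tr=-\kappa^{-1}\Delta v+\mathcal R_1+\mathcal O.\tag{7.8}
$$
For $b\in\{0,-1\}$, the formula for $s'$ gives
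$$
-\partial_t\big((2t-T_1)s^be^{-2s\alpha}\big)\ge(C^{-1}s^{b+2}-C)e^{-2s\alpha}.
$$
Integration by parts in time yields the Hardy inequality
$$
[\![s^{1+b/2}f]\!]_\omega^2\le C\Big|\int_O(2t-T_1)s^be^{-2s\alpha}f\,\partial_tf\Big|+C[\![f]\!]_\omega^2.\tag{7.9}
$$
Take $f=v$ and $b=0$. Since $[\![s^{-1}\mathcal R_1]\!]_\omega\le C\mathcal E$, we get
$$
[\![sv]\!]_\omega\le C(\mathcal E+\mathcal B).
$$
Next take $b=-1$ and $f=\psi r$, where $\psi\in C_c^\infty(\omega)$ equals $1$ on $\omega_0$. Insert the second relation of (7.8), and move the Laplacian off $v$ by integrating by parts. We have
$$
|\Delta(e^{-2s\alpha}\psi^2r/\kappa)|\le Ce^{-2s\alpha}\big(s^2|r|+s|\nabla r|+|\Delta r|\big).
$$
It follows that
$$
[\![s^{1/2}r]\!]_{\omega_0}^2\le C\mathcal E\big([\![sv]\!]_\omega+\mathcal E+\mathcal B\big)\le C(\mathcal E+\mathcal B)^2.
$$
Now use $p=v-\kappa r$, the formula for $q$, and $\partial_tp=\partial_tv-\partial_t(\kappa r)$. They give
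$$
[\![s^{1/2}G]\!]_{\omega_0}\le C(\mathcal E+\mathcal B).
$$
The part of $[\![G]\!]_{\omega_0}$ where $s\ge s_1$ is thus at most $Cs_1^{-1/2}(\mathcal E+\mathcal B)$, and it is absorbed in (7.7) for large $s_1$. With $I:=\{s\le s_1\}$, we conclude that
$$
\|\rho^{21}U\|_{L^2(Q_1)}\le C\big(\|\rho^{19}F\|_{H^4(Q_1)}+\|\rho^{19}z\|_{H^4(O)}+\|U\|_{H^2(\Omega\times I)}\big).\tag{7.10}
$$

**Third estimate.** Apply (7.5) near the support of each $\pi_j$, with $\delta$ comparable to $j^{-2}$, and sum. One extra power of $\rho$ absorbs every polynomial factor in $j$. For some $K\ge4$,
$$
\|\rho^{22}U\|_{H^{11}(Q_1)}\le C\big(\|\rho^{21}U\|_{L^2(Q_1)}+\|\rho^{19}F\|_{H^K(Q_1)}\big).
$$
Apply the interpolation inequality $\|f\|_{H^4(O)}^2\le C\|f\|_{H^{-3}(O)}\|f\|_{H^{11}(O)}$ to each $\pi_jz$. Since $2\cdot19>15+22$, summation gives
$$
\|\rho^{19}z\|_{H^4(O)}^2\le C\|\rho^{15}z\|_{H^{-3}(O)}\|\rho^{22}z\|_{H^{11}(O)}.
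$$
We also interpolate the last term of (7.10) between $L^2$ and $H^{11}$. Young's inequality yields
$$
\|\rho^{22}U\|_{L^2(Q_1)}\le C\big(\|\rho^{19}F\|_{H^K(Q_1)}+\|\rho^{15}z\|_{H^{-3}(O)}+\|U\|_{L^2(\Omega\times I)}\big).\tag{7.11}
$$

**Fourth estimate.** It remains to remove the derivatives of $F$. Let $U_j$ solve $\mathcal L^*U_j=\pi_jF$ with $U_j(T_1)=0$, so that $\|U_j\|_{L^2(Q_1)}\le C\|\pi_jF\|_{L^2(Q_1)}$. Let $\tilde\pi_j=\tilde\pi(s-j)$, where $\tilde\pi\in C_c^\infty(-3,3)$ equals $1$ on $[-2,2]$. Put
$$
U^\sharp:=\sum_j\tilde\pi_jU_j\in\mathcal T,\qquad\text{so that}\qquad\mathcal L^*(U-U^\sharp)=\sum_j\tilde\pi_j'\,\mathbb MU_j.
$$
The function $U_j$ solves the homogeneous system within a distance $j^{-2}/C$ of the support of $\tilde\pi_j'$. By (7.5),
$$
\|\rho^{19}\mathcal L^*(U-U^\sharp)\|_{H^K(Q_1)}+\|\rho^{15}U^\sharp\|_{L^2(Q_1)}\le C\|\rho^{15}F\|_{L^2(Q_1)}.
$$
Applying (7.11) to $U-U^\sharp$ proves (7.6). ∎

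### 7.3 Conclusions

*Proof of Theorem 4.3.* **First step: finitely many linear obstructions.** Complete $\mathcal T$ in the norm
$$
\|\rho^{22}U\|_{L^2(Q_1)}+\|\rho^{15}\mathcal L^*U\|_{L^2(Q_1)}+\|\rho^{15}z\|_{H^{-3}(O)}.
$$
By (7.4), restriction to $L^2(\Omega\times I)$ is compact on this space. Estimate (7.6) therefore shows that the map $U\mapsto(\rho^{15}\mathcal L^*U,\rho^{15}z|_O)$ has closed range and a finite-dimensional kernel $\mathcal Z$.

Let $F\in\rho^{22}L^2(Q_1)^3$ satisfy $\int_{Q_1}F\cdot U=0$ for all $U\in\mathcal Z$. The Riesz theorem gives $Y\in\rho^{15}L^2(Q_1)^3$ and $u\in\rho^{15}H_0^3(O)$, depending linearly and boundedly on $F$, such that
$$
\mathcal LY=F+(u,0,0).\tag{7.12}
$$
By (7.4), $Y\in\rho^{12}\mathbb W(0,T_1)$, with a corresponding bound. In particular, $Y$ vanishes at both endpoints. The extension of $u$ by zero is continuous, since $3>(d+1)/2$.

Let $U^1,\dots,U^n$ be a basis of $\mathcal Z$, where possibly $n=0$. Elements of $\mathcal Z$ are smooth solutions of $\mathcal L^*U=0$, and we continue them backward to time $-T_1$. Suppose that one of them vanishes in $\omega\times(-T_1,0)$. By (7.7) on that time interval, it vanishes in $\Omega\times(-T_1,0)$. By backward uniqueness, it is zero.

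Consequently there are $g^i\in C_c^\infty(\omega\times(-T_1,0))^3$ with $\iint g^i\cdot U^j=\delta_{ij}$. Let $\xi^i$ be the value at time $0$ of the solution of $\mathcal LY=g^i$, $Y(-T_1)=0$. By duality,
$$
(\mathbb M\xi^i,U^j(0))=\delta_{ij}.\tag{7.13}
$$

**Second step: the nonlinear local problem.** Let $\varrho(t):=\rho(\max\{t,T_1/2\})$. For $\xi\in X$ and $F\in\varrho^{22}L^2(Q_1)^3$, define
$$
\Gamma_j(\xi,F):=(\mathbb M\xi,U^j(0))+\int_{Q_1}F\cdot U^j.
$$
Let $Y^0$ solve
$$
\mathcal LY^0=F,\qquad Y^0(0)=\xi-\sum_j\Gamma_j(\xi,F)\xi^j.
$$
Take a smooth cutoff $\pi_*(t)$ equal to $1$ near $0$ and to $0$ near $T_1$. The source
$$
F-\mathcal L(\pi_*Y^0)=(1-\pi_*)F-\pi_*'\mathbb MY^0
$$
belongs to $\rho^{22}L^2(Q_1)^3$, and it is orthogonal to $\mathcal Z$ by (7.13). Apply the first step to it and add $\pi_*Y^0$. We obtain a bounded linear map $(\xi,F)\mapsto(Y,u)$ such that (7.12) holds and
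$$
Y(0)=Y^0(0),\qquad\|Y(t)\|_X\le C\varrho(t)^{12}\big(\|\xi\|_X+\|\varrho^{-22}F\|_{L^2(Q_1)}\big).
$$
The remainder $\mathcal Q(Y):=\mathcal F(\hat y+Y)-\mathcal F(\hat y)-D\mathcal F(\hat y)Y$ satisfies, on bounded sets,
$$
\|\mathcal Q(Y)-\mathcal Q(Y')\|\le C(\|Y\|_X+\|Y'\|_X)\|Y-Y'\|_X.
$$
Since $2\cdot12\ge22$, the map $F\mapsto\mathcal Q(Y)$ is a contraction on a small ball of $\varrho^{22}L^2(Q_1)^3$ when $\xi$ is small. Its fixed point $F(\xi)$ is continuous in $\xi$ and has norm $O(\|\xi\|_X^2)$.

Put $\Gamma(\xi):=(\Gamma_j(\xi,F(\xi)))_{j}\in\mathbb R^n$. If $\Gamma(\xi)=0$, then $Y(0)=\xi$, and the control $u$ steers $\hat y(0)+\xi$ exactly to $\hat y(T_1)$.

**Third step: meeting the constraints.** For $b\in\mathbb R^n$, let $y^b$ solve the extended system on $(-T_1,0)$ with $g=\sum_ib_ig^i$ and $y^b(-T_1)=\hat y(-T_1)$. Proposition 4.1 and (7.13) give
$$
\Gamma\big(y^b(0)-\hat y(0)\big)=b+o(|b|).
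$$
Choose a ball $P=\{|b|\le\varepsilon\}$ on which this expression is defined and the error is at most $\varepsilon/2$.

Starting from $y_0$, use $u=0$ until time $-T_1$. Then apply (6.12) to approach $\hat y(-T_1)$, and Proposition 5.1, with parameter space $P$, to imitate the family $y^b$. The $g^i$ vanish near time $0$. We can therefore stop the imitation slightly earlier and finish with $u=0$ exactly at time $0$.

This gives smooth heat sources, compactly supported in space and time, whose states $\tilde y^b$ at time $0$ depend continuously on $b$ and satisfy
$$
\big|\Gamma(\tilde y^b-\hat y(0))-b\big|\le\varepsilon\quad\text{for all }b\in P.
$$
By Brouwer's theorem, the map $b\mapsto b-\Gamma(\tilde y^b-\hat y(0))$ has a fixed point in $P$. For this $b$, the second step steers $\tilde y^b$ to $\hat y(T_1)$. With $u=0$ afterwards, the solution coincides with $\hat y$ up to the final time. ∎

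**Remark 7.4.** Consider the infimum of (1.3) over the controls with $|u|\le M\mathbf 1_\omega$. By Theorem 4.2, for any $\theta_\Omega,\varphi_\Omega\in H$ it tends to zero as $M\to\infty$ and $b_5\to0$. If the targets are the final values of a trajectory satisfying (4.3), Theorem 4.3 shows that it is $O(b_5)$ for every sufficiently large fixed $M$. Such trajectories include all stationary tumor patterns and healthy states that satisfy (4.3), whether stable or not.

**Remark 7.5.** The controls constructed here are large and change sign. Along the controlled trajectories, $\varphi$ leaves $[-1,1]$ and $\sigma$ need not stay nonnegative. The theorems make no assertion under constraints on the control or on the state.
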